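# Last-Iterate Rates and Exact Penalty Thresholds for Multiplier Convergence in Dual Graph Regularized Low-Rank Representation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Yin, Gao, Lin, Shi and Guo solve their dual graph regularized low-rank representation model (DGLRR) by a parallel linearized alternating direction method whose penalty $\mu_k$ tends to infinity. Their theorem asserts that the primal variables and the multipliers converge, but its proof controls only the former. In this paper, we analyze the full primal-dual sequence for general linearly constrained convex programs. We prove last-iterate rates for the KKT residual and the objective, with no error bound or strong convexity. We then determine how fast the penalty may grow before the multipliers can fail to converge. Under a growth condition of order $q\ge2$, the schedule $\mu_k=\mu_0(k+1)^p$ guarantees their convergence exactly when $p<1/(q-1)$. For a linear schedule and quadratic growth with modulus $\kappa$, the critical slope is exactly $\kappa/2$. Finally, we give a $6\times6$ DGLRR instance that meets the parameter conditions of the original theorem and whose multipliers oscillate forever.**

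***Index Terms*— Low-rank representation, parallel splitting, unbounded penalty, Lagrange multipliers, last-iterate convergence.**

## I. Introduction

Low-rank representation [10] and its latent version [11] are standard tools for clustering data drawn from a union of subspaces. Yin *et al.* [18] added two graph regularizers, one on the samples and one on the features. They solve the resulting DGLRR model by a generalized linearized alternating direction method with parallel splitting and adaptive penalty (GLADMPSAP), which raises the penalty $\mu_k$ at every iteration.

Their main result [18, Theorem 1] assumes that the proximal weights are large enough, that the increments $\mu_{k+1}-\mu_k$ exceed a constant determined by the regularizers, and that $\sum_k\mu_k^{-1}=\infty$. It states that the primal variables $(Z_k,G_k,E_k)$ and the multipliers $Y_k$ converge.

However, the proof ends with $\mu_k^{-1}\|Y_k-Y^\infty\|\to0$, which does not give convergence of $Y_k$ when $\mu_k\to\infty$. Likewise, it shows that successive primal differences vanish, whereas the stopping test multiplies these differences by $\mu_k$. It is thus left open whether the algorithm terminates, how accurate its output is, and whether its multipliers converge.

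We answer these questions for the unmodified iteration. Our contributions are as follows.

1) We bound the KKT residual and the objective error at the *last iterate* for unbounded penalties. Under the penalty rule of [18], both are $O(1/\log k)$ and the infeasibility is $O(1/(k\log k))$. For $\mu_k=\mu_0\sqrt{k+1}$, these rates become $O(k^{-1/2})$ and $O(1/k)$.
2) We give *matching sufficient and necessary conditions* on the penalty for convergence of the multipliers, including the best constant for linear schedules.
3) We show that the multiplier assertion of [18, Theorem 1] can fail within the DGLRR model itself.

Section II reviews earlier results, and Section III sets up the model and the iteration. Section IV states the convergence theorems, Section V presents examples, and Section VI concludes. The proofs are in the Appendix.

## II. Related Work

### A. Parallel Splitting With an Unbounded Penalty

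Besides [18], the closest work is that of Lin, Liu and Li [9]. For nondecreasing penalties and objectives with bounded subgradients, they prove primal convergence when $\sum_k\mu_k^{-1}=\infty$, and they show that this condition is necessary [9, Theorems 2 and 3]. They note explicitly that convergence of the multipliers is not claimed [9, Remark 1]. Their rate [9, Theorem 4] concerns a weighted average of the iterates, which need not be sparse or of low rank. Our proof of primal convergence follows theirs, and we do not count that part as new.

### B. Multiplier Convergence and Last-Iterate Rates

With a constant penalty, the iteration is a linearized proximal method of multipliers [15] and an instance of the Condat–Vũ algorithm [2], [17]. Larger steps than ours are then admissible [7], a direction that we do not pursue. Convergence of the multipliers is known for bounded nondecreasing penalties [9, Theorem 1]. For Douglas–Rachford splitting, it is known for steps of bounded variation that stay away from zero and infinity [12].

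The known nonergodic residual rate for constant penalties has order $k^{-1/2}$ [3], [4], [8]. It rests on monotonicity of the residual, which is lost when the penalty increases. Tran-Dinh and Zhu [16] obtain $O(1/k)$ rates with a linearly growing penalty, but they add momentum and average the dual variable.

We combine the residual inequality behind [3], [4], [8] with a weighting familiar from the proximal point method [5]. The additional ingredient is a summation by parts in the multipliers, which absorbs the effect of increasing the penalty.

## III. DGLRR and the GLADMPSAP Iteration

### A. The Model

Given a data matrix $X$, graph Laplacians $L_Z,L_G$, and parameters $\lambda>0$ and $\beta,\gamma\ge0$, DGLRR is
$$
\begin{aligned}
\min_{Z,G,E}\ &\|Z\|_*+\|G\|_*+\lambda\|E\|_1+\tfrac\beta2\mathrm{tr}(ZL_ZZ^T)+\tfrac\gamma2\mathrm{tr}(GL_GG^T)\\
\text{s.t. }\ &XZ+GX+E=X.
\end{aligned}\tag{1}
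$$
We work in Euclidean spaces with the more general problem
$$
\min_x\ F(x)=f(x)+h(x)\quad\text{s.t. }Ax=b.\tag{2}
$$
Here $f$ is proper, closed and convex. The function $h$ is convex and differentiable, and for some $\Lambda\succeq0$ and all $x,x'$,
$$
h(x')\le h(x)+\langle\nabla h(x),x'-x\rangle+\tfrac12\|x'-x\|_\Lambda^2,\tag{3}
$$
where $\|x\|_M^2=\langle x,Mx\rangle$.

### B. The Iteration

Write $r_k=b-Ax_k$, $t_k=1/\mu_k$ and $T_n=\sum_{k=0}^nt_k$. Given $D\succ0$ and any $(x_0,y_0)$, GLADMPSAP computes
$$
\begin{aligned}
x_{k+1}&=\arg\min_x\ f(x)+\langle\nabla h(x_k)-A^*(y_k+\mu_kr_k),x\rangle+\tfrac12\|x-x_k\|^2_{\mu_kD+\Lambda},\\
y_{k+1}&=y_k+\mu_kr_{k+1}.
\end{aligned}\tag{4}
$$
The following assumptions hold throughout.

- (A1) Problem (2) has a solution, and $b\in\operatorname{int}A(\operatorname{dom}f)$.
- (A2) $P=D-A^*A$ is positive definite.
- (A3) The penalties are positive and nondecreasing, and $T_n\to\infty$.

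By (A1), the KKT points, defined by $Ax^*=b$ and $A^*y^*\in\partial F(x^*)$, form a nonempty product $\mathcal X^*\times\mathcal Y^*$. We denote the optimal value by $F^*$.

For (1), take $x=(Z,G,E)$, let $h$ be the sum of the trace terms, and set
$$
D=\mathrm{diag}(\eta_Z,\eta_G,\eta_E),\qquad\Lambda=\mathrm{diag}(\beta\|L_Z\|,\gamma\|L_G\|,0).
$$
Then (4) is the iteration of [18, Algorithm 1], with the step length $1/(\eta_E\mu_k)$ for $E$ that is used in its analysis [18, Eq. (22)]. Assumption (A1) holds because $F$ is finite and coercive and $A$ is onto. By Cauchy–Schwarz, (A2) holds if
$$\|X\|^2/\eta_Z+\|X\|^2/\eta_G+1/\eta_E<1.$$
The conditions $\eta_Z,\eta_G>3\|X\|^2+c$ and $\eta_E>3$ of [18] imply this.

### C. Stopping Criterion

Define
$$
\begin{gathered}
H_k=P+t_k\Lambda,\qquad v_k=\mu_k(x_{k+1}-x_k),\qquad d_k=y_{k+1}-y_k,\\
R_k^2=\|v_k\|_{H_k}^2+\|d_k\|^2.
\end{gathered}\tag{5}
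$$
The infeasibility satisfies $\|r_{k+1}\|\le t_kR_k$. By Lemma 7 below, the stationarity error $\mathrm{dist}(A^*y_{k+1},\partial F(x_{k+1}))$ is $O(R_k)$. All quantities in the stopping test of [18] are $O(R_k)$ as well. We call $R_k$ the KKT residual.

## IV. Convergence Analysis

### A. Last-Iterate Rates

**Theorem 1 (Last-Iterate Convergence):** *The sequence $\{x_k\}$ converges to a solution of (2). Suppose in addition that*
$$
\mu_k/\mu_{k-1}=1+O(1/k).\tag{6}
$$
*Then $\{y_k\}$ is bounded, $R_k\to0$ and $\mathrm{dist}(y_k,\mathcal Y^*)\to0$. Moreover, there is a constant $C$ such that, for all $n\ge0$ and $\sigma>0$,*
$$
R_n+|F(x_{n+1})-F^*|\le C\,\frac{\big(1+\sum_{k=0}^n\tau_k^2\big)^{1/2}}{\sum_{k=0}^n\tau_k},\qquad\tau_k=\min\{t_k,\sigma\}.\tag{7}
$$

The parameter $\sigma$ appears only in the analysis. The choices $\sigma=t_0$ and $\sigma=n^{-1/2}$ give, respectively, the two parts of the next result.

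**Corollary 2:**

1) *If the increments $\mu_{k+1}-\mu_k$ lie between two positive constants, as they do under the adaptive rule of [18], then*
$$R_n+|F(x_{n+1})-F^*|=O(1/\log n),\qquad\|r_n\|=O(1/(n\log n)).$$
*In particular, [18, Algorithm 1] terminates for all positive tolerances.*

2) *If $\mu_k=\mu_0(k+1)^p$ with $0\le p<1$, then*
$$R_n+|F(x_{n+1})-F^*|=O(n^{-\min\{1/2,\,1-p\}}),\qquad\|r_n\|=O(n^{-\min\{p+1/2,\,1\}}).$$

### B. Convergence of the Multipliers

Under (6), Theorem 1 gives convergence of $\{y_k\}$ when the multiplier is unique. In general, the answer depends on how the problem grows near its solutions.

We say that (2) has *growth of order $q\ge2$ with modulus $\kappa>0$* if, for some $y^*\in\mathcal Y^*$ and $\omega\ge0$,
$$
F(x)-F^*+\langle y^*,b-Ax\rangle+\omega\|b-Ax\|^2\ge\tfrac\kappa2\,\mathrm{dist}_D(x,\mathcal X^*)^q\tag{8}
$$
on an open set containing $\mathcal X^*$. The distance is taken in the norm $\|\cdot\|_D$.

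Every DGLRR instance has growth of some order. Indeed, for $\omega=1$ the left side of (8) is continuous, semialgebraic and nonnegative, and its zero set is the compact set $\mathcal X^*$. The Łojasiewicz inequality [1, Corollary 2.6.7] bounds such a function below, on any closed ball, by a positive multiple of a power of the distance to its zero set.

Write $\Delta_k=\mu_{k+1}-\mu_k$. The next two theorems do not assume (6).

**Theorem 3 (Sufficient Conditions):** *The sequence $\{(x_k,y_k)\}$ converges to a KKT point in each of the following cases:*

1) *$\{\mu_k\}$ is bounded;*
2) *(8) holds with $q>2$, and $\sum_k\mu_k\Delta_k^{q/(q-2)}<\infty$;*
3) *(8) holds with $q=2$, and $\limsup_k\Delta_k<\kappa/2$.*

Case 1) is the classical one [9] and is listed for comparison.

**Theorem 4 (Necessary Conditions):** *Fix any $\{\mu_k\}$ satisfying (A3).*

1) *If $\{\mu_k\}$ is unbounded, there are a problem (2) on $\mathbb R^2$, with a Lipschitz objective and a unique solution, and a starting point for which $\{y_k\}$ does not converge.*
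2) *If $q>2$ and $\sum_k\mu_kT_k^{-q/(q-2)}=\infty$, there is such a problem with growth of order $q$.*
3) *If $\limsup_k(\log\mu_k)/T_k>0$, there is such a problem with growth of order $2$.*

*Furthermore, the constant $1/2$ in Theorem 3 is best possible:*

4) *For all $0<\kappa<2a$, there are a problem with growth of order $2$ and modulus $\kappa$, a number $\mu_0>0$ and a starting point such that $\{y_k\}$ does not converge under $\mu_k=\mu_0+ak$.*

Part 3) applies whenever the increments are bounded below by a positive constant, as under the rule of [18].

Call a penalty sequence *safe* for a class of problems if $\{y_k\}$ converges on every problem of the class, for every admissible $D$ and $\Lambda$ and every starting point. Theorems 3 and 4 together give the following.

**Corollary 5 (Exact Thresholds):**

1) *A sequence is safe for all problems if and only if it is bounded.*
2) *If $q>2$ and $\Delta_k=O(1/T_k)$, the sequence is safe for growth of order $q$ if and only if*
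$$\sum_k\mu_kT_k^{-q/(q-2)}<\infty.\tag{9}$$
3) *For $q\ge2$ and $0\le p\le1$, the sequence $\mu_0(k+1)^p$ is safe for growth of order $q$ if and only if $p<1/(q-1)$.*

For part 3), note that $p<1$ gives $T_k\asymp k^{1-p}$ and $\Delta_k=O(k^{p-1})$. The case $p=1$ falls under parts 2) and 3) of Theorem 4.

## V. Examples

### A. A DGLRR Instance With Oscillating Multipliers

The objectives in Theorem 4 are built for the purpose, but the same failure occurs in model (1). Let
$$
u_1=\tfrac1{\sqrt2}(1,1,0)^T,\qquad u_2=\tfrac1{\sqrt2}(1,-1,0)^T,\qquad u_3=(0,0,1)^T,
$$
$$
X_0=u_1u_1^T+u_2u_3^T+u_3u_2^T,\qquad J=\tfrac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad X=X_0\otimes J.
$$
The matrix $X_0$ is symmetric and orthogonal, so $\|X\|=1$. Every row and every column of $X$ occurs twice. Both one-nearest-neighbor graphs therefore have the Laplacian $L_Z=L_G=I_3\otimes2(I_2-J)$.

**Theorem 6 (Counterexample):** *For these data, take $\lambda=1/3$, any $\beta=\gamma\ge0$, $\eta_Z=\eta_G=8$, $\eta_E=4$ and $\mu_k=\mu_0+k/8$. For every sufficiently large $\mu_0$, there is a starting point such that $\|x_k-x^*\|=O(t_k)$ for a solution $x^*$, while $\{Y_k\}$ does not converge.*

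With $c=1$, the increment condition of [18, Theorem 1] reads $1/8>C_0\beta/2$, where $C_0$ is the constant in that theorem. All its parameter conditions therefore hold for small $\beta>0$. Our starting point is not the default zero initialization, which the proof in [18] never uses.

### B. Limits of Theorem 1

*Some restriction such as (6) is needed.* Take $F=0$ on $\mathbb R$, $A=1$, $b=0$, $D=2$ and $\Lambda=0$. Then
$$r_{k+1}=(r_k-t_ky_k)/2,\qquad y_{k+1}=(y_k+\mu_kr_k)/2.$$
Each step is invertible, so from a nonzero start $r_k$ and $r_{k+1}$ never both vanish. Whenever $r_k\ne0$, a jump in $\mu_k$ can make $|y_{k+1}|$ as large as we wish. Long stretches of unit increments between the jumps preserve (A3), so $\{y_k\}$ can be unbounded.

*The exponents are sharp for $p\ge1/2$.* Minimize $|\xi|^q$, with $q>2$, over $(\xi,s)\in\mathbb R^2$ subject to $s=0$. Take $D=2I$, $\Lambda=0$ and $\xi_0=1$. Then $2\mu_k(\xi_k-\xi_{k+1})=q\xi_{k+1}^{q-1}$, and the mean value theorem gives
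$$\xi_{k+1}^{2-q}-\xi_k^{2-q}\le q(q-2)t_k/2.$$
Hence both $R_n$ and the objective error are at least a constant times $T_n^{-q/(q-2)}$. Since $q$ is arbitrary, no bound $O(T_n^{-1-\varepsilon})$ holds for all problems (2).

## VI. Conclusion and Future Work

Under (6), GLADMPSAP drives its KKT residual to zero at an explicit last-iterate rate, even when the penalty is unbounded. Convergence of the multipliers is a stronger property, and we have identified the critical exponent and the critical slope for it.

The critical slope $\kappa/2$ itself is not covered. We also do not know the best slope within the DGLRR class, or whether oscillation can occur there from the zero initialization.

## Appendix A (Proof of Theorem 1)

The letter $C$ denotes constants that are independent of the iteration indices and of $\sigma$. Put $\theta_k=\mu_k/\mu_{k-1}$. Choose $\ell\ge0$ with $\Lambda\preceq\ell P$ and set $\epsilon_k=\ell(t_{k-1}-t_k)$. Then
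$$\sum_k\epsilon_k<\infty,\qquad P\preceq H_k\preceq H_{k-1}\preceq(1+\epsilon_k)H_k.$$
For a KKT point $(x^*,y^*)$ and $k\ge1$, let
$$\Gamma_k=F(x_k)-F^*+\langle y^*,r_k\rangle\ge0.$$

Since $y_k+\mu_kr_k=y_{k+1}+Av_k$, iteration (4) gives
$$
g_{k+1}:=A^*y_{k+1}-\nabla h(x_k)-H_kv_k\in\partial f(x_{k+1}),\qquad\theta_kd_{k-1}=d_k+Av_k,\tag{10}
$$
the second relation for $k\ge1$. Consequently,
$$e_{k+1}:=\nabla h(x_{k+1})-\nabla h(x_k)-H_kv_k\in\partial F(x_{k+1})-A^*y_{k+1}.$$

**Lemma 7:** *For $k\ge0$, we have $\|e_{k+1}\|_{H_k^{-1}}\le\|v_k\|_{H_k}$ and*
$$
\begin{aligned}
&\|x_{k+1}-x^*\|_{H_k}^2+t_k^2\|y_{k+1}-y^*\|^2+2t_k\Gamma_{k+1}+t_k^2\big(\|v_k\|_P^2+\|d_k\|^2\big)\\
&\qquad\le\|x_k-x^*\|_{H_k}^2+t_k^2\|y_k-y^*\|^2.
\end{aligned}\tag{11}
$$
*For $k\ge1$,*
$$
\tfrac12\|v_k\|_{H_k}^2\le\mu_k(\Gamma_k-\Gamma_{k+1})+\langle y_{k+1}-y^*,Av_k\rangle,\tag{12}
$$
$$
R_k^2+\|Av_k\|^2\le(1+\epsilon_k)R_{k-1}^2+(\theta_k^2-1)\|d_{k-1}\|^2.\tag{13}
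$$

*Proof:* By (3), (10) and convexity, every $x\in\operatorname{dom}f$ satisfies
$$
F(x_{k+1})-F(x)\le\langle A^*y_{k+1}-H_kv_k,\,x_{k+1}-x\rangle+\tfrac12t_k^2\|v_k\|_\Lambda^2.\tag{14}
$$
Take $x=x^*$ and multiply by $2t_k$ to get
$$
2t_k\Gamma_{k+1}\le-2t_k^2\langle y_{k+1}-y^*,d_k\rangle-2\langle H_k(x_{k+1}-x_k),x_{k+1}-x^*\rangle+t_k^3\|v_k\|^2_\Lambda.
$$
Writing both inner products in terms of squared norms yields (11). Taking $x=x_k$ in (14) and using $t_k\Lambda\preceq H_k$ yields (12).

Let $\delta=\nabla h(x_{k+1})-\nabla h(x_k)$. Since $\mu_kH_k\succeq\Lambda$, the gradient of $h$ is cocoercive in the metric $\mu_kH_k$ [13, Theorem 2.1.5]. That is, $\langle\delta,v_k\rangle\ge\|\delta\|^2_{H_k^{-1}}$. Expanding $\|\delta-H_kv_k\|^2_{H_k^{-1}}$ gives the bound on $e_{k+1}$.

Finally, $g_{k+1}-g_k=A^*d_k-H_kv_k-e_k$, so monotonicity of $\partial f$ gives
$$
2\|v_k\|_{H_k}^2+2\langle e_k,v_k\rangle\le2\langle d_k,Av_k\rangle=\theta_k^2\|d_{k-1}\|^2-\|d_k\|^2-\|Av_k\|^2.
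$$
We also have
$$2\langle e_k,v_k\rangle\ge-\|v_k\|_{H_k}^2-\|e_k\|^2_{H_k^{-1}},\qquad\|e_k\|^2_{H_k^{-1}}\le(1+\epsilon_k)\|v_{k-1}\|^2_{H_{k-1}}.$$
Together these prove (13). □

**Lemma 8:** *The sequence $\{x_k\}$ converges to a solution, and*
$$
\sum_kt_k\Gamma_{k+1}<\infty,\qquad\|y_{k+1}\|\le C(1+R_k).\tag{15}
$$
*If $R_k\to0$, every cluster point of $\{y_k\}$ lies in $\mathcal Y^*$. If $\{\mu_k\}$ is bounded, $\{y_k\}$ converges to a point of $\mathcal Y^*$.*

*Proof:* By (11), $\mathcal V_k=\|x_k-x^*\|^2_{H_k}+t_k^2\|y_k-y^*\|^2$ is nonincreasing for every KKT point, and both $\sum_kt_k\Gamma_{k+1}$ and $\sum_kt_k^2R_k^2$ are finite. Hence $\{x_k\}$ is bounded and $r_k\to0$. Since $T_n\to\infty$, there is a subsequence along which $\Gamma_k\to0$ and $x_k\to x^\infty$. Lower semicontinuity gives $x^\infty\in\mathcal X^*$.

By (A1), there are finitely many points $x^{(i)}\in\operatorname{dom}f$ such that $b$ is interior to the convex hull of the $Ax^{(i)}$. As $F$ is bounded below on bounded sets, (14) gives
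$$\langle y_{k+1},Ax^{(i)}-Ax_{k+1}\rangle\le C(1+R_k).$$
For large $k$, the convex hull of the vectors $Ax^{(i)}-Ax_{k+1}$ contains a fixed ball about the origin. This proves (15).

If $R_k\to0$, then $e_k\to0$. The graph of $\partial F$ is closed, so every cluster point of $\{(x_k,y_k)\}$ is then a KKT point.

If $\mu_k\to\infty$, then (15) and $t_kR_k\to0$ give $t_ky_k\to0$. With $x^*=x^\infty$, the sequence $\mathcal V_k$ tends to zero along a subsequence, and hence along the whole sequence. If $\{\mu_k\}$ is bounded, then $R_k\to0$ and $\{y_k\}$ is bounded. Taking $(x^*,y^*)$ to be a cluster point again gives $\mathcal V_k\to0$. □

The next lemma absorbs the last term of (13).

**Lemma 9:** *Assume (6), and let $0<w_{k-1}\le w_k\le(1+1/k)w_{k-1}$ for $k\ge1$. Let $0\le m<n$ and $B=\max_{k\le n+1}\|y_k\|$. Then*
$$
\begin{aligned}
w_n^2R_n^2+\frac12\sum_{k=m+1}^nw_{k-1}^2\|Av_k\|^2\le{}&w_m^2R_m^2+\sum_{k=m+1}^n\epsilon_kw_{k-1}^2R_{k-1}^2\\
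&+\sum_{k=m+1}^n(w_k^2-w_{k-1}^2)\|v_k\|^2_{H_k}\\
&+CB^2\Big(\frac{w_m^2}{m+1}+\sum_{k=m+1}^n\frac{w_{k-1}^2}{k^2}\Big),
\end{aligned}\tag{16}
$$
*where $C$ depends only on the constant in (6).*

*Proof:* Put $\alpha_k=w_{k-1}^2/k$. Multiply (13) by $w_{k-1}^2$ and add $(w_k^2-w_{k-1}^2)R_k^2$ to both sides. Since $w_k^2-w_{k-1}^2\le3\alpha_k$, there is a constant $K$, depending only on (6), such that
$$
\begin{aligned}
w_k^2R_k^2+w_{k-1}^2\|Av_k\|^2\le{}&(1+\epsilon_k)w_{k-1}^2R_{k-1}^2+(w_k^2-w_{k-1}^2)\|v_k\|^2_{H_k}\\
&+K\alpha_k\big(\|d_{k-1}\|^2+\|d_k\|^2\big).
\end{aligned}\tag{17}
$$
By (10), $\|d_{k-1}\|\le\|d_k\|+\|Av_k\|$. Both $\|d_{k-1}\|$ and $\|d_k\|$ are at most $2B$, so
$$\|d_{k-1}\|^2\le\|d_k\|^2+4B\|Av_k\|.$$
Set $\pi_k=\langle y_{k+1},d_k\rangle$, so that $|\pi_k|\le2B^2$. Using (10) again,
$$
\|d_k\|^2=\pi_k-\pi_{k-1}-\langle y_k,d_k-d_{k-1}\rangle\le\pi_k-\pi_{k-1}+2B^2(\theta_k-1)+B\|Av_k\|.
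$$
By Young's inequality, the last term of (17) is therefore at most
$$
2K\alpha_k(\pi_k-\pi_{k-1})+\tfrac12w_{k-1}^2\|Av_k\|^2+CB^2\alpha_k/k.
$$
The ratio $\alpha_{k+1}/\alpha_k$ lies between $k/(k+1)$ and $(k+1)/k$, so $|\alpha_{k+1}-\alpha_k|\le\alpha_k/k$. Summation by parts gives
$$
\Big|\sum_{k=m+1}^n\alpha_k(\pi_k-\pi_{k-1})\Big|\le4B^2\Big(\alpha_{m+1}+\sum_{k=m+1}^n\frac{\alpha_k}k\Big).
$$
Summing (17) now proves (16). □

*Proof of Theorem 1:* Primal convergence is part of Lemma 8. Assume (6).

We first bound the multipliers. Let $\bar R_n=\max_{k\le n}R_k$. Apply (16) with $w_k=1$, and use $B\le C(1+\bar R_n)$ from (15). For $n>m\ge1$,
$$
R_n^2\le R_m^2+\Big(\sum_{k>m}\epsilon_k+\frac Cm\Big)(1+\bar R_n^2).
$$
Fix $m$ so that the first factor in the last term is at most $1/2$. Then $\bar R_n^2\le2\bar R_m^2+1$ for all $n$, and $\{y_k\}$ is bounded by (15).

Next, take $w_k=\sum_{j=0}^k\tau_j$. These weights are admissible in Lemma 9 because $\{\tau_j\}$ is nonincreasing. Put $\varphi_k=\mu_k\tau_kw_k$. We have $w_k^2-w_{k-1}^2\le2\tau_kw_k$ and $w_k\le2w_{k-1}$. So (12), the boundedness of $\{y_k\}$ and Young's inequality give
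$$
(w_k^2-w_{k-1}^2)\|v_k\|^2_{H_k}\le4\varphi_k(\Gamma_k-\Gamma_{k+1})+\tfrac12w_{k-1}^2\|Av_k\|^2+C\tau_k^2.\tag{18}
$$

We claim that $\varphi_k-\varphi_{k-1}\le Ct_{k-1}$. If $t_{k-1}\le\sigma$, the difference equals $t_k$. Otherwise, $\varphi_{k-1}\le w_{k-1}=k\sigma\le kt_{k-1}$ and $\varphi_k\le\theta_k(1+1/k)\varphi_{k-1}$, so the claim follows from (6). Since $\varphi_0\le t_0$, (15) yields
$$
\sum_{k=1}^n\varphi_k(\Gamma_k-\Gamma_{k+1})\le\varphi_0\Gamma_1+\sum_{k=1}^n(\varphi_k-\varphi_{k-1})\Gamma_k\le C.
$$
Hardy's inequality [6, Theorem 326] gives $\sum_{k=1}^n(w_{k-1}/k)^2\le4\sum_{k=0}^{n-1}\tau_k^2$. Insert these estimates and (18) into (16) with $m=0$:
$$
w_n^2R_n^2\le C\Big(1+\sum_{k=0}^n\tau_k^2\Big)+\sum_{k=1}^n\epsilon_kw_{k-1}^2R_{k-1}^2.
$$
As $\sum_k\epsilon_k<\infty$, the discrete Gronwall inequality proves (7) for $R_n$.

For the objective, $\Gamma_{n+1}\ge0$ gives $F(x_{n+1})-F^*\ge-\|y^*\|t_nR_n$. Inequality (14) with $x=x^*$ gives $F(x_{n+1})-F^*\le CR_n$, because the primal and dual sequences are bounded. This proves (7).

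Finally, $\sigma=t_0$ gives $R_n=O(T_n^{-1/2})$, which tends to zero. Lemma 8 then shows that $\mathrm{dist}(y_k,\mathcal Y^*)\to0$. □

## Appendix B (Proof of Theorem 3)

By Lemma 8, we may assume that $\mu_k\to\infty$. Define
$$
\delta_k=\mathrm{dist}_{H_k}(x_k,\mathcal X^*)^2,\qquad\mathcal U_k=\mu_k^2\delta_k+\|y_k-y^*\|^2,\qquad\psi_k=(\mu_{k+1}^2-\mu_k^2)\delta_{k+1}.
$$
Apply (11) with $x^*$ the solution nearest to $x_k$ in the norm $\|\cdot\|_{H_k}$, and multiply by $\mu_k^2$. For every $y^*\in\mathcal Y^*$,
$$
\mathcal U_{k+1}+2\mu_k\Gamma_{k+1}+\|d_k\|^2+\|v_k\|_P^2\le\mathcal U_k+\psi_k.\tag{19}
$$

First take the multiplier $y^*$ of (8), and let $0<\kappa'<\kappa$. We have $H_k\preceq(1+o(1))D$ and $\|d_k\|^2=\mu_k^2\|r_{k+1}\|^2$. Since $\{x_k\}$ converges to a solution, (8) gives, for large $k$,
$$2\mu_k\Gamma_{k+1}+\|d_k\|^2\ge\kappa'\mu_k\delta_{k+1}^{q/2}.$$

In both remaining cases $\{\Delta_k\}$ is bounded, so $\psi_k=(2+o(1))\mu_k\Delta_k\delta_{k+1}$. In case 2), Young's inequality gives
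$$\psi_k\le\tfrac12\kappa'\mu_k\delta_{k+1}^{q/2}+C\mu_k\Delta_k^{q/(q-2)}.$$
In case 3), choose $\kappa'>\kappa''>2\limsup_k\Delta_k$, so that $\psi_k\le\kappa''\mu_k\delta_{k+1}$ for large $k$. In either case, summing (19) gives $\sum_k\mu_k\delta_{k+1}^{q/2}<\infty$, and therefore $\sum_k\psi_k<\infty$.

The numbers $\psi_k$ do not depend on $y^*$. So (19) shows that $R_k\to0$ and that $\mathcal U_k$ converges for every $y^*\in\mathcal Y^*$. Thus $\{y_k\}$ is bounded, and its cluster points lie in $\mathcal Y^*$.

We finish with Opial's argument [14]. For two cluster points $y'$ and $y''$, the difference $\|y_k-y'\|^2-\|y_k-y''\|^2$ converges. Its limit equals both $\|y'-y''\|^2$ and $-\|y'-y''\|^2$, so $y'=y''$. □

## Appendix C (Proof of Theorem 6)

We separate fast and slow variables near a solution. The slow variables turn out to follow a rescaled form of Euler's rigid body equations, whose first integrals prevent convergence.

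*Step 1: Reduction to $3\times3$ matrices.* Consider iterates of the form
$$
Z=\tfrac12(X_0W)\otimes J,\quad G=\tfrac12(WX_0)\otimes J,\quad E=\bar E\otimes J,\quad Y=\bar Y\otimes J.
$$
Then $ZL_Z=GL_G=0$ and $XZ+GX=W\otimes J$. Singular value thresholding (SVT) commutes with multiplication by $X_0$ and with $M\mapsto M\otimes J$. Hence (4) preserves this form.

Write $t=t_k$, $t'=t/(4+\beta t)$ and $\widetilde Y=\bar Y+(X_0-W-\bar E)/t$. One step is
$$
\begin{gathered}
W^+=\mathrm{SVT}_{t'}(W+t'\widetilde Y),\qquad\bar E^+=\mathcal S_{t/6}(\bar E+t\widetilde Y/4),\\
\bar Y^+=\bar Y+(X_0-W^+-\bar E^+)/t,
\end{gathered}
$$
where $\mathcal S$ is entrywise soft thresholding. Put
$$W^*=u_1u_1^T,\qquad E^*=u_2u_3^T+u_3u_2^T,\qquad Y^*=W^*+\tfrac{2\sqrt2}3E^*,$$
and define the state $\Xi=(U,V,N)$ by
$$W=W^*+tU,\qquad\bar E=E^*+tV,\qquad\bar Y=Y^*+N.$$
Then $\widetilde Y=Y^*+M$, where $M=N-U-V$. With $U'=(W^+-W^*)/t$ and $V'=(\bar E^+-E^*)/t$, the next state is
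$$
\Xi^+=\big((1+t/8)U',\ (1+t/8)V',\ N-U'-V'\big).\tag{20}
$$

*Step 2: Expansion of one step.* We use the coordinates $M_{ij}=u_i^TMu_j$. Let $\Pi_1$ keep the positions $11,12,21,13,31$, and let $\Pi_2$ keep the positions $13,31,23,32$. All estimates below are uniform for small $t$ and for $\Xi$ in a fixed small ball $\mathcal B$ about the origin.

In the standard basis, $\Pi_2$ is the projection onto the four entries where $E^*$ is nonzero. On these entries, $Y^*=\frac23\mathrm{sgn}\,E^*$. On the other entries, $|Y^*|\le\frac12<\frac23$. Therefore
$$V'=\Pi_2(V+M/4).\tag{21}$$

The argument of SVT is $W^*+tS$, where $S=U+(Y^*+M)/(4+\beta t)$. Put
$$\Pi=I-u_1u_1^T,\qquad p_1=\Pi Su_1,\qquad p_2=\Pi S^Tu_1,\qquad S_\perp=\Pi S\Pi.$$
The leading singular value is simple, with unit singular vectors $\hat u=u_1+tp_1+O(t^2)$ and $\hat v=u_1+tp_2+O(t^2)$. The remaining part of the singular value decomposition is
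$$
(I-\hat u\hat u^T)(W^*+tS)(I-\hat v\hat v^T)=tS_\perp-t^2\big(p_1p_2^T+S_\perp p_2u_1^T+u_1p_1^TS_\perp\big)+O(t^3).
$$
At $\Xi=0$ and $t=0$, we have $\|S_\perp\|=\sqrt2/6<1/4$. So SVT removes this remaining part and subtracts $t'\hat u\hat v^T$ from the leading part. This gives
$$
\begin{aligned}
U'&=\Pi_1\big(U+M/(4+\beta t)\big)+tQ+O(t^2),\\
Q&=p_1p_2^T+(S_\perp p_2-p_1/4)u_1^T+u_1(S_\perp^Tp_1-p_2/4)^T,
\end{aligned}\tag{22}
$$
where $Q$ may be evaluated at $t=0$. By (20)–(22),
$$\Xi^+=\Psi_0\Xi+t\Psi_1(\Xi)+O(t^2),$$
with $\Psi_0$ linear and $\Psi_1$ polynomial.

*Step 3: Slow and fast variables.* The map $\Psi_0$ acts separately on the nine positions.

- At a position kept by exactly one projection, one of $U,V$ is set to zero. The other variable and $N$ have the block $\left(\begin{smallmatrix}3/4&1/4\\-3/4&3/4\end{smallmatrix}\right)$, whose eigenvalues have modulus $\sqrt3/2$.
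- At $13$ and $31$, the difference $U-V$ is fixed. The pair $(U+V,N)$ is multiplied by $\left(\begin{smallmatrix}1/2&1/2\\-1/2&1/2\end{smallmatrix}\right)$, whose eigenvalues have modulus $1/\sqrt2$.
- At $22$ and $33$, both $U$ and $V$ are set to zero, and $N$ is fixed.

Define the slow variables
$$
\zeta=(\xi_1,\xi_2,\nu,\nu')=\big(\tfrac12(U-V)_{31},\ \tfrac12(U-V)_{13},\ N_{33},\ N_{22}\big),
$$
and let $z$ collect the other 23 coordinates listed above. Then $\Psi_0(\zeta,z)=(\zeta,\Sigma z)$, where $\Sigma$ has spectral radius less than one.

When $z=0$, we have $U=-V=\xi_1u_3u_1^T+\xi_2u_1u_3^T$ and $\Pi_1M=0$. Also $p_i=\xi_iu_3$ and, at $t=0$, $(S_\perp)_{33}=\nu/4$. Thus
$$
Q_{31}=\tfrac14(\nu\xi_2-\xi_1),\quad Q_{13}=\tfrac14(\nu\xi_1-\xi_2),\quad Q_{33}=\xi_1\xi_2,\quad Q_{22}=0.
$$
The factor $1+t/8$ in (20) cancels the damping terms $-t\xi_i/8$. We obtain
$$
\begin{aligned}
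z_{k+1}&=\Sigma z_k+O(t_k),\\
\zeta_{k+1}&=\zeta_k+t_k\mathcal F(\zeta_k)+O(t_k^2+t_k\|z_k\|),\\
\mathcal F(\zeta)&=\big(\nu\xi_2/8,\ \nu\xi_1/8,\ -\xi_1\xi_2,\ 0\big).
\end{aligned}\tag{23}
$$

*Step 4: First integrals.* The field $\mathcal F$ conserves
$$I_1=\xi_1^2+\nu^2/8,\qquad I_2=\xi_2^2+\nu^2/8,\qquad\nu'.$$
Start from $z_0=0$ and $\zeta_0=(2\varepsilon,\varepsilon,0,0)$.

Suppose that $\Xi_0,\dots,\Xi_n\in\mathcal B$. The norms of the powers of $\Sigma$ are summable, so Young's convolution inequality gives
$$\sum_{k\le n+1}\|z_k\|^2\le C\sum_kt_k^2=O(t_0).$$
By (23), each first integral changes by $O(t_k^2+\|z_k\|^2)$ in step $k$. Its total variation up to index $n+1$ is therefore $O(t_0)$, uniformly in $n$.

We have $\|\zeta\|^2\le4(I_1+I_2)+\nu'^2$. So, for a small fixed $\varepsilon>0$ and all large $\mu_0$, induction keeps the orbit in $\mathcal B$. Thus $x_k$ is within $O(t_k)$ of its limit, which is a solution by Theorem 1. Moreover, $I_1$ and $I_2$ converge to $4\varepsilon^2+O(t_0)$ and $\varepsilon^2+O(t_0)$. These limits are positive and distinct for large $\mu_0$.

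Suppose that $\{Y_k\}$ converges. Then $\nu$ converges along the orbit, and hence so do $\xi_1^2$ and $\xi_2^2$. The increments of $\zeta_k$ tend to zero, so $\{\zeta_k\}$ converges. Since $\sum_kt_k=\infty$ and the errors in the second line of (23) are summable, the limit is a zero of $\mathcal F$. At such a zero, at least two of $\xi_1,\xi_2,\nu$ vanish. This forces $I_1=0$, $I_2=0$ or $I_1=I_2$, a contradiction. □

## Appendix D (Proof of Theorem 4)

Take slopes $0<c_{j+1}\le c_j/2$ and signs $\varsigma_j\in\{\pm1\}$ for $j\ge1$, with each sign occurring infinitely often. On $\mathbb R^2$, with $x=(\xi,s)$, define
$$
\phi_\pm(\xi)=\sup_{j:\,\varsigma_j=\pm1}c_j(|\xi|-2^{-j}),\qquad f(\xi,s)=\max\{\phi_+(\xi)-s,\ \phi_-(\xi)+s\}.
$$
Let $h=0$, $\Lambda=0$, $Ax=-s$, $b=0$ and $D=2I$. The function $f$ is convex and Lipschitz, and $f(0)=0$. Since $\phi_\pm\ge0$,
$$
f(\xi,s)\ge\max\Big\{|s|,\ \tfrac12\sup_jc_j(|\xi|-2^{-j})\Big\}.\tag{24}
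$$
So the origin is the unique solution, and $y^*=0$ is a multiplier. Put
$$\Theta_j=\sum_{i=1}^j2^{-i}/c_i,\qquad m_j=\min\{\mu_k:T_k\ge\Theta_j\}\qquad(j\ge0).$$
These numbers do not depend on the signs.

**Lemma 10:** *If $\sum_j4^{-j}m_j^2=\infty$, the signs can be chosen so that $\{y_k\}$ does not converge from $x_0=(1,0)$, $y_0=0$.*

*Proof:* Partition the positive integers into consecutive blocks $\{j_0,\dots,j_1\}$ such that
$$\sum_{j=j_0+1}^{j_1-2}4^{-j}m_{j-1}^2\ge1.$$
Let the signs be constant on each block and alternate between blocks.

By (10), we have $d_k=\mu_ks_{k+1}$ and
$$
\big(2\mu_k(\xi_k-\xi_{k+1}),\ \mu_ks_k-d_k-y_{k+1}\big)\in\partial f(\xi_{k+1},s_{k+1}).\tag{25}
$$
The function $f(\cdot,s)$ is even, and it is $c_j$-Lipschitz on $|\xi|<2^{1-j}$. In particular, its derivative at zero vanishes. Hence $0<\xi_{k+1}\le\xi_k$, and
$$
\xi_{k+1}<2^{1-j}\quad\Longrightarrow\quad\xi_k-\xi_{k+1}\le c_jt_k\ \text{ and }\ \mu_k\ge m_{j-1}.\tag{26}
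$$
To see the last inequality, set $\bar c=c_i$ on $[2^{-i},2^{1-i})$. The first inequality and the monotonicity of $\bar c$ give $\int_{\xi_{l+1}}^{\xi_l}d\xi/\bar c(\xi)\le t_l$ for every $l$. Summing over $l\le k$ gives $T_k\ge\Theta_{j-1}$.

By Theorem 1, $\xi_k\to0$. Let
$$\mathcal I_j=[3\cdot2^{-j-1},2^{1-j}),\qquad\mathcal K_j=\{k:\xi_{k+1}\in\mathcal I_j\}.$$
The steps in $\mathcal K_j$, together with the first step that lands below $\mathcal I_j$, cover a length of at least $2^{-j-1}$. The hypothesis implies $m_j\to\infty$, so each of these steps has $c_jt_k\le c_j/m_{j-1}=o(2^{-j})$. For large $j$, it follows from (26) that
$$
c_j\sum_{k\in\mathcal K_j}t_k\ge2^{-j-2}.\tag{27}
$$
Moreover, for large $j$ the integer interval $\mathcal K_j$ contains an index with $\theta_k\le2$. Otherwise, the left side of (27) would be at most $2c_j/m_{j-1}=o(2^{-j})$.

Suppose that $y_k\to y^\infty$. By the symmetry $(s,y,\varsigma)\mapsto(-s,-y,-\varsigma)$, we may assume that $y^\infty\le0$. Let $\chi=(\phi_+-\phi_-)/2$. If $s_{k+1}<\chi(\xi_{k+1})$, the second component in (25) equals $-1$. For large $k$, this gives
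$$\theta_kd_{k-1}=\mu_ks_k=d_k+y_{k+1}-1<-\tfrac12.$$
Since $d_k\to0$, we conclude that, for large $k$,
$$
s_k\ge0\ \text{ or }\ \theta_k\le2\quad\Longrightarrow\quad s_{k+1}\ge\chi(\xi_{k+1}).\tag{28}
$$

Consider a late block with sign $+1$, and let $j_0\le j\le j_1-2$. On $[2^{-j},2^{1-j})$, we have $\phi_-(\xi)\le c_{j+3}\xi$ and $\phi_+(\xi)\ge c_{j+1}\xi/2$, so $\chi\ge0$. On $\mathcal I_j$, we have $\phi_+\ge c_j2^{-j-1}$ and $\phi_-\le c_j2^{-j-2}$, so $\chi\ge c_j2^{-j}/8$.

Start at an index in $\mathcal K_{j_0}$ with $\theta_k\le2$. Induction using (28) gives $s_{k+1}\ge\chi(\xi_{k+1})\ge0$ up to the end of $\mathcal K_{j_1-2}$. By (26) and (27), the multiplier increases over this stretch by at least
$$
\sum_{j=j_0+1}^{j_1-2}\ \sum_{k\in\mathcal K_j}m_{j-1}^2t_k\,\frac{c_j2^{-j}}8\ \ge\ \frac1{32}\sum_{j=j_0+1}^{j_1-2}4^{-j}m_{j-1}^2\ \ge\ \frac1{32}.
$$
This happens in infinitely many blocks, which contradicts convergence. □

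*Proof of Theorem 4:* For part 1), choose the slopes successively so small that $m_j\ge2^j$, and apply Lemma 10.

For parts 2) and 3), take $c_j=c\,2^{-j(q-1)}$ with $c>0$. Choosing $j$ in (24) with $2^{1-j}\le|\xi|<2^{2-j}$ shows that the problem has growth of order $q$. Note also that $T_k<\Theta_j$ implies $\mu_k\le m_j$.

In part 2), take $c=1$, so that $\Theta_j\ge2^{j(q-2)}$. Consider the indices with $2^{(j-1)(q-2)}\le T_k<2^{j(q-2)}$. They satisfy $\mu_k\le m_j^2t_k$, and their $t_k$ sum to less than $2^{j(q-2)}$. Their contribution to the series (9) is thus at most
$$m_j^2\,2^{j(q-2)}\,2^{-(j-1)q}=2^q\,4^{-j}m_j^2.$$
Since that series diverges, Lemma 10 applies.

In part 3), take $q=2$ and choose $c$ so that $\mu_k\ge e^{cT_k}$ infinitely often. Here $\Theta_j=j/c$. For each such $k$, the index $j=\lfloor cT_k\rfloor+1$ satisfies $m_j\ge\mu_k\ge e^{j-1}$. As $e^2>4$, Lemma 10 applies again.

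For part 4), start from Theorem 6 with $\beta=\gamma=0$. Multiplying the objective, the multipliers and the penalties by $8a$ leaves $\{x_k\}$ unchanged. We obtain a run with $\mu_k=\mu_0+ak$ and $\|x_k-x^*\|=O(1/k)$ whose multipliers do not converge. We now add unconstrained variables that allow the growth modulus to be raised to $\kappa$.

Fix $\alpha\in(\kappa/2,a)$, a number $\delta>0$ and an integer $m\ge1$. For $T\ge0$, define $z(T)\in\mathbb R^m$ by
$$
z^i(T)=\sum_{j\ge1,\ j\equiv i\ (\mathrm{mod}\ m)}b_j(T),\qquad b_j(T)=e^{-\alpha j\delta}(j\delta-T)_+.
$$
Put $z_k=z(T_{k-1})$, with $T_{-1}=0$. Each coordinate of $z(T)$ is convex and decreases strictly to zero. So the quotients $\mu_k(z_k^i-z_{k+1}^i)$ are positive and nonincreasing in $k$.

Let $\Phi_i$ be the even convex function with $\Phi_i(0)=0$ that has this quotient as its slope on $[z^i_{k+1},z^i_k]$, continued linearly beyond $z_0^i$. Then $\Phi(z)=\sum_i\Phi_i(z^i)$ satisfies $z_{k+1}=\mathrm{prox}_{t_k\Phi}(z_k)$. Since $\{t_k\}$ and the speeds $|\dot z^i|$ are nonincreasing,
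$$
\Phi(z_k)=\sum_{l\ge k}\mu_l\|z_l-z_{l+1}\|^2\ge\int_{T_k}^\infty\|\dot z(T)\|^2\,dT\ge\sum_je^{-2\alpha j\delta}(j\delta-T_k)_+.
$$
On the other hand,
$$
\|z(T)\|^2\le\sum_je^{-2\alpha j\delta}(j\delta-T)_+^2+2\Big(\sum_jb_j(T)\Big)\Big(\sum_{j\delta>T+m\delta}b_j(T)\Big).
$$
For fixed $\delta$, the last product is $o(1)\,e^{-2\alpha T}$ as $m\to\infty$, uniformly in $T$. As $\delta\to0$, the Riemann sums
$$\delta e^{2\alpha T}\sum_je^{-2\alpha j\delta}(j\delta-T)_+\quad\text{and}\quad\delta e^{2\alpha T}\sum_je^{-2\alpha j\delta}(j\delta-T)_+^2$$
tend to $1/(4\alpha^2)$ and $1/(4\alpha^3)$, uniformly in $T\ge0$.

Since $\alpha>\kappa/2$ and $T_k-T_{k-1}\to0$, we can fix a small $\delta$ and then a large $m$ such that, for some $c'>0$ and all large $k$,
$$\Phi(z_k)-\tfrac\kappa2\|z_k\|^2\ge c'e^{-2\alpha T_k}\asymp k^{-2\alpha/a}.$$
As $\alpha<a$, it follows that, for large $k$,
$$
\Phi(z_k)\ge\tfrac\kappa2\big(\|x_k-x^*\|_D^2+\|z_k\|^2\big).\tag{29}
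$$

Fix $y^*\in\mathcal Y^*$ and define
$$
\hat f(x,z)=\max\Big\{F(x)-F^*+\Phi(z),\ \ \tfrac\kappa2\big(\|x-x^*\|_D^2+\|z\|^2\big)-\langle y^*,b-Ax\rangle\Big\}.
$$
Minimize $\hat f$ subject to $Ax=b$, with $\mathrm{diag}(D,I)$ in place of $D$. This problem has the unique solution $(x^*,0)$, the optimal value $0$ and the multiplier $y^*$. It satisfies (8) globally with $q=2$ and modulus $\kappa$.

The function $\hat f$ majorizes $F-F^*+\Phi$. By (29) and $\Gamma_k\ge0$, the two agree at $(x_k,z_k)$ for all large $k$. These points therefore also solve the subproblems (4) for $\hat f$. Restarting at a large index gives a run with penalty slope $a$ whose multipliers do not converge. □
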